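# A Short Averaging Proof of Strong Convergence for Equilibrium Problems and Countably Many Nonexpansive Mappings in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Inchan's two strong convergence theorems for the general iterative method applied to an equilibrium problem and a sequence of nonexpansive mappings. A single Banach limit, built from the step sizes, replaces the usual asymptotic regularity and demiclosedness arguments. The proof also needs fewer hypotheses. We keep the standard assumptions on the data, the existence of a common solution and Wittmann's conditions on the step sizes $\alpha_n$. The mappings need only converge pointwise to a mapping whose fixed points are exactly their common fixed points, and the other parameters need only satisfy $\limsup\beta_n<1$ and $\liminf r_n>0$.

**Keywords:** nonexpansive mappings, equilibrium problems, viscosity approximation, Banach limits

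## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $\mathrm{Fix}(T)$ is the fixed point set of a mapping $T$. The equilibrium points of a bifunction $F:C\times C\to\mathbf R$ form the set

$$EP(F)=\{x\in C: F(x,y)\ge0\ \text{ for all } y\in C\}.$$

We fix a contraction $f:H\to H$ with coefficient $\alpha\in(0,1)$, a bounded linear operator $A$ on $H$, and constants $\overline\gamma,\gamma$ such that

$$\langle Ax,x\rangle\ge\overline\gamma\|x\|^2\quad(x\in H),\qquad 0<\gamma<\overline\gamma/\alpha. \tag{1}$$

The operator $A$ need not be self-adjoint. Given a nonempty closed convex set $\Omega$, the methods below seek the point $z\in\Omega$ satisfying

$$\langle (A-\gamma f)z,\,p-z\rangle\ge0\quad\text{for all }p\in\Omega. \tag{2}$$

Their prototype is Halpern's iteration $x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n$ [8]. For a nonexpansive $T$ with a fixed point, Wittmann [21] proved its strong convergence when

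$$\alpha_n\to0,\qquad \sum_{n=1}^\infty\alpha_n=\infty,\qquad \sum_{n=1}^\infty|\alpha_{n+1}-\alpha_n|<\infty. \tag{3}$$

Moudafi [13] replaced the anchor $u$ by a contraction, Xu [23] brought in the operator $A$, and Marino and Xu [12] combined the two. S. Takahashi and W. Takahashi [19], and then Plubtieng and Punpaeng [14], added an equilibrium step.

In 2009, Inchan [9] considered a sequence $\{T_n\}$ of nonexpansive mappings and the scheme

$$\begin{cases}u_n\in C,\quad F(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\text{for all }y\in C,\\[2pt] x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+\big((1-\beta_n)I-\alpha_nA\big)T_nu_n,\end{cases} \tag{4}$$

with $C=H$. Theorem 3.2 of [9] treats $\beta_n\to0$, and Theorem 3.4 of [9] treats $0<\liminf\beta_n\le\limsup\beta_n<1$. Besides (3) and $\liminf r_n>0$, both assume that

$$\sum_n|\beta_{n+1}-\beta_n|<\infty,\qquad \sum_n|r_{n+1}-r_n|<\infty,\qquad \sum_n\sup_{y\in B}\|T_{n+1}y-T_ny\|<\infty \tag{5}$$

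for bounded sets $B$. They are stated in full in Corollary 3.3.

The longest computations in [9] serve to show that $\|x_{n+1}-x_n\|\to0$. This requires comparing consecutive mappings, resolvents and coefficients and, in the second case, a lemma of Suzuki [16]. The weak cluster points are then identified, and Xu's recursion lemma [22] finishes the proof.

The shortest alternative known to us is to reduce to Halpern's iteration, following Suzuki [17] or Aoyama and Kimura [1], and then to quote the theorem of Aoyama, Kimura, Takahashi and Toyoda [2]. This moves the estimate of $\|x_{n+1}-x_n\|$ into the quoted theorem, whose hypotheses must still be verified for the composite mappings. Recent work on related schemes also passes through asymptotic regularity [7]. Maingé's subsequence method [11] avoids the estimate for averaged mappings, but it does not reach the case $\beta_n\to0$, which includes Wittmann's theorem.

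In this paper we omit that stage altogether. The basic recursion bounds $\|x_n-z\|^2$ by a weighted average of the numbers $\langle(\gamma f-A)z,x_k-z\rangle$. Under (3) the weights give rise to a Banach limit. It therefore suffices to show that one point, the mean of $\{x_n\}$ under this Banach limit, is a common solution. The argument treats both theorems of [9] at once and never compares the data at two different steps of (4), apart from $\alpha_n$. As a result, the first two conditions in (5) can be dropped, and the third can be weakened to pointwise convergence.

The closest earlier argument is that of Shioji and Takahashi [15] for Halpern's iteration. They prove an inequality for all Banach limits and then use $\|x_{n+1}-x_n\|\to0$ to turn it into an inequality for the upper limit. Our observation, Lemma 2.1, is that this conversion is unnecessary. That lemma is a variant of Xu's, and its proof amounts to checking that the weights are strongly regular in the sense of Lorentz [10]. Such weights are classical in ergodic theory; see Brézis and Browder [5] and, for a recent account, Bauschke and Gao [3]. The way we show that the mean is a fixed point comes from W. Takahashi [20].

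## 2 Preliminary Notes

We use standard facts about the metric projection $P_\Omega$, and the fact that the fixed point set of a nonexpansive mapping on a closed convex subset of $H$ is closed and convex.

A *Banach limit* is a linear functional $\mu$ on $\ell^\infty$ such that $\mu(h_n)\le\sup_nh_n$ and $\mu(h_{n+1})=\mu(h_n)$ for every bounded real sequence $\{h_n\}$. It preserves inequalities, extends the ordinary limit, and satisfies $\mu(h_n)^2\le\mu(h_n^2)$. If $\{x_n\}\subset H$ is bounded, the Riesz theorem gives a point $w$, its *$\mu$-mean*, with $\mu\langle x_n,y\rangle=\langle w,y\rangle$ for all $y\in H$. Expanding the square gives

$$\mu\|x_n-y\|^2=\mu\|x_n-w\|^2+\|w-y\|^2\qquad(y\in H). \tag{6}$$

**Lemma 2.1** *Let $\{t_n\}\subset[0,1]$ satisfy the conditions (3). Let $\{a_n\}$ and $\{b_n\}$ be bounded real sequences with*

$$a_{n+1}\le(1-t_n)a_n+t_nb_n\qquad(n\ge1).$$

*Then $\limsup_n a_n\le\mu(b_n)$ for some Banach limit $\mu$.*

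**Proof.** For $0\le k\le n$ put $p_{k,n}=\prod_{j=k+1}^n(1-t_j)\in[0,1]$. This is nondecreasing in $k$, and it tends to $0$ as $n\to\infty$ for fixed $k$. Define a sublinear functional on $\ell^\infty$ by

$$M(h)=\limsup_{n\to\infty}\sum_{k=1}^nt_kp_{k,n}h_k.$$

The weights $t_kp_{k,n}=p_{k,n}-p_{k-1,n}$ have sum $1-p_{0,n}\to1$, so $M(h)\le\sup_kh_k$. Iterating the hypothesis gives $a_{n+1}\le p_{0,n}a_1+\sum_{k=1}^nt_kp_{k,n}b_k$, so $\limsup a_n\le M(b)$. By the Hahn–Banach theorem there is a linear $\mu\le M$ with $\mu(b)=M(b)$.

It remains to check shift invariance. If $0\le h_k\le1$ for all $k$, then summation by parts and $p_{k,n}\le p_{k+1,n}$ give

$$\sum_{k=1}^nt_kp_{k,n}(h_{k+1}-h_k)\le t_n+\sum_{k=1}^{n-1}p_{k,n}|t_k-t_{k+1}|.$$

The right side tends to $0$ by dominated convergence, so $\mu(h_{k+1}-h_k)\le0$. Replacing $h$ by $1-h$ gives equality, and such sequences span $\ell^\infty$. ⋄

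From now on, fix $\kappa\in(\gamma\alpha,\overline\gamma)$ and put $c=\kappa-\gamma\alpha>0$.

**Lemma 2.2** *There is $s_0\in(0,1/\kappa]$ such that $\|I-sA\|\le1-\kappa s$ for $0\le s\le s_0$.*

**Proof.** For $\|x\|=1$ we have $\|x-sAx\|^2\le1-2\overline\gamma s+\|A\|^2s^2$. This is at most $(1-\kappa s)^2$ as soon as $\|A\|^2s\le2(\overline\gamma-\kappa)$. ⋄

The bifunction $F$ is subject to the usual conditions, for all $x,y,u\in C$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tu+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

We quote the existence result that makes (4) meaningful [4, 6]: *under (A1)–(A4), for every $r>0$ and $x\in H$ there is $u\in C$ with*

$$F(u,y)+\tfrac1r\langle y-u,u-x\rangle\ge0\quad\text{for all }y\in C.$$

We write $u=J_rx$, so that $u_n=J_{r_n}x_n$ in (4). The following properties are well known (cf. [6]).

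**Lemma 2.3** *If $u=J_rx$ and $q=J_sy$, then*

$$\Big\langle u-q,\ \frac{x-u}{r}-\frac{y-q}{s}\Big\rangle\ge0. \tag{7}$$

*Moreover, $J_r$ is single-valued and nonexpansive, $\mathrm{Fix}(J_r)=EP(F)$, and*

$$\|u-p\|^2\le\|x-p\|^2-\|x-u\|^2\qquad(p\in EP(F)). \tag{8}$$

**Proof.** Test the inequality defining $u$ at $q$ and the one defining $q$ at $u$. Adding them and using (A2) gives (7). For $r=s$ it reads $\|u-q\|^2\le\langle u-q,x-y\rangle$, so $J_r$ is single-valued and nonexpansive. The definition then gives $\mathrm{Fix}(J_r)=EP(F)$. Taking $y=q=p$ in (7) yields $\langle u-p,x-u\rangle\ge0$, which is (8). ⋄

## 3 Main Results

We first identify the limit, and then prove convergence.

**Lemma 3.1** *For every nonempty closed convex set $\Omega\subset H$, inequality (2) has exactly one solution $z\in\Omega$, and $z=P_\Omega(I-A+\gamma f)z$.*

**Proof.** For every $s>0$, the solutions of (2) are the fixed points of $P_\Omega(I-sA+s\gamma f)$. For $s=s_0$ this mapping is a contraction with coefficient $1-cs_0$, by Lemma 2.2. ⋄

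**Theorem 3.2** *Let $f$, $A$ and $\gamma$ be as in (1), and let $F$ satisfy (A1)–(A4). Let $T_n:C\to H$ be nonexpansive mappings converging pointwise to $T$, and suppose that*

$$\mathrm{Fix}(T)=\bigcap_{n=1}^\infty\mathrm{Fix}(T_n),\qquad \Omega:=\mathrm{Fix}(T)\cap EP(F)\ne\emptyset.$$

*Let $\{\alpha_n\},\{\beta_n\}\subset[0,1]$ and $\{r_n\}\subset(0,\infty)$ satisfy (3), $\limsup\beta_n<1$ and $\liminf r_n>0$. Then, for every $x_1\in H$, the sequences $\{x_n\}$ and $\{u_n\}$ defined by (4) converge strongly to the unique solution $z=P_\Omega(I-A+\gamma f)z$ of (2).*

**Proof.** The set $\Omega=\mathrm{Fix}(T)\cap\mathrm{Fix}(J_1)$ is closed and convex, so Lemma 3.1 provides $z$. Put

$$v=\gamma f(z)-Az,\qquad y_n=T_nu_n,\qquad a_n=\|x_n-z\|^2,\qquad t_n=c\alpha_n.$$

After discarding finitely many terms, we may assume that $1-\beta_n\ge\delta$ and $r_n\ge\delta$ for some $\delta>0$, and that $s_n:=\alpha_n/(1-\beta_n)\le s_0$. In particular $t_n\le1$. Since $T_nz=z$, (8) gives

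$$\|y_n-z\|^2\le\|u_n-z\|^2\le a_n-\|x_n-u_n\|^2. \tag{9}$$

*Step 1: reduction to one point.* By (4),

$$x_{n+1}-z-\alpha_nv=\alpha_n\gamma\big(f(x_n)-f(z)\big)+\beta_n(x_n-z)+(1-\beta_n)(I-s_nA)(y_n-z).$$

Lemma 2.2 and (9) therefore give

$$\|x_{n+1}-z-\alpha_nv\|\le(1-t_n)\|x_n-z\|. \tag{10}$$

By induction $\|x_n-z\|\le\max\{\|x_1-z\|,\|v\|/c\}$, so $\{x_n\}$, $\{u_n\}$ and $\{y_n\}$ are bounded. Squaring (10) gives

$$a_{n+1}\le(1-t_n)a_n+t_n\,\tfrac2c\langle v,x_{n+1}-z\rangle.$$

Let $\mu$ be the Banach limit given by Lemma 2.1, and let $w$ be the $\mu$-mean of $\{x_n\}$. Then

$$\limsup_{n\to\infty}\|x_n-z\|^2\le\tfrac2c\langle v,w-z\rangle.$$

If $w\in\Omega$, the right side is nonpositive by (2). Then $x_n\to z$, and $u_n\to z$ by (9). So it suffices to prove that $w\in\Omega$.

*Step 2: the residuals have mean zero.* Since $\alpha_n\to0$, we have $x_{n+1}=\beta_nx_n+(1-\beta_n)y_n+o(1)$. Hence $\|x_{n+1}-y_n\|^2\le\beta_n\|x_n-y_n\|^2+o(1)$, and by (9),

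$$\begin{aligned}a_{n+1}&=\beta_na_n+(1-\beta_n)\|y_n-z\|^2-\beta_n(1-\beta_n)\|x_n-y_n\|^2+o(1)\\&\le a_n-\delta\big(\|x_n-u_n\|^2+\|x_{n+1}-y_n\|^2\big)+o(1).\end{aligned}$$

Apply $\mu$ and cancel $\mu(a_{n+1})=\mu(a_n)$. It follows that the bounded sequence

$$\varepsilon_n=\|x_n-u_n\|+\|x_{n+1}-y_n\|$$

satisfies $\mu(\varepsilon_n^2)=0$, and so $\mu(\varepsilon_n)=0$.

*Step 3: $w\in\Omega$.* Let $q=J_1w$. By (7), $\langle u_n-q,w-q\rangle\le\langle u_n-q,x_n-u_n\rangle/r_n$. Therefore

$$\langle x_n-q,w-q\rangle\le\big(\|w-q\|+\delta^{-1}\|u_n-q\|\big)\varepsilon_n.$$

Applying $\mu$ gives $\|w-q\|^2\le0$. Thus $w=J_1w\in EP(F)$, and in particular $w\in C$. Next,

$$\|x_{n+1}-Tw\|\le\|x_{n+1}-y_n\|+\|u_n-w\|+\|T_nw-Tw\|\le\|x_n-w\|+\varepsilon_n+o(1).$$

Squaring and applying $\mu$ gives $\mu\|x_n-Tw\|^2\le\mu\|x_n-w\|^2$. By (6), $Tw=w$. Hence $w\in\Omega$. ⋄

Both theorems of [9] follow at once.

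**Corollary 3.3** ([9, Theorems 3.2 and 3.4]) *Let $C=H$, let $f$, $A$ and $\gamma$ be as in (1), and let $F$ satisfy (A1)–(A4). Let $\{T_n\}$ be nonexpansive mappings on $H$, and let $\{\alpha_n\},\{\beta_n\}\subset[0,1]$ and $\{r_n\}\subset(0,\infty)$. Assume (3), $\liminf r_n>0$, condition (5) for every bounded $B\subset H$, and either*

$$\beta_n\to0\qquad\text{or}\qquad0<\liminf\beta_n\le\limsup\beta_n<1.$$

*Let $Tx=\lim_nT_nx$, and suppose that $\mathrm{Fix}(T)=\bigcap_n\mathrm{Fix}(T_n)$ and $\Omega=\mathrm{Fix}(T)\cap EP(F)\ne\emptyset$. Then the sequences $\{x_n\}$ and $\{u_n\}$ defined by (4) converge strongly to the unique solution $z=P_\Omega(I-A+\gamma f)z$ of (2).*

**Proof.** Taking $B=\{x\}$ in (5) shows that $\{T_nx\}$ is a Cauchy sequence, so $T$ is well defined. In both cases $\limsup\beta_n<1$, and Theorem 3.2 applies. ⋄

In the two examples below, $C=H=\mathbf R$, $F\equiv0$, $A=I$, $f\equiv1$, $\gamma=1$, $\beta_n=0$ and $r_n=1$. Then (4) becomes $x_{n+1}=\alpha_n+(1-\alpha_n)T_nx_n$.

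**Remark 3.4** The statements in [9] print $\gamma_n$ for $r_n$ and leave $B$ and $T$ unspecified. Corollary 3.3 follows the proofs there, in which $T$ is the pointwise limit of $\{T_n\}$. The equality $\mathrm{Fix}(T)=\bigcap_n\mathrm{Fix}(T_n)$ must be read as a hypothesis, since the conclusion can fail without it. Indeed, let $T_nx=x-2^{-n}\tanh x$ and $\alpha_n=1/(n+1)$. All the other hypotheses hold, and $0$ is the only common fixed point. But

$$(n+1)x_{n+1}=nx_n+1-n2^{-n}\tanh x_n,$$

so $nx_n=n+O(1)$ and $x_n\to1$.

**Remark 3.5** The only summability condition left in Theorem 3.2 is $\sum|\alpha_{n+1}-\alpha_n|<\infty$, which is used only for the shift invariance in Lemma 2.1. It cannot simply be deleted (cf. [18]). Take $T_n=-I$ and $x_1=1$, with $\alpha_n=0$ for odd $n$ and $\alpha_n=1/n$ for even $n$. Then $\alpha_n\to0$ and $\sum\alpha_n=\infty$, but $x_n=(-1)^{n+1}$.
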